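# WEAKLY COMPACT GENERATION AND THE BISHOP–PHELPS THEOREM IN INCOMPLETE SPACES, WITH AN APPLICATION TO WEAK SHARP MINIMA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that a Banach space of density at most the continuum fails to be weakly compactly generated if and only if it has a dense hyperplane in which the support points of every closed convex set are dense in its boundary. Under Martin's axiom, an arbitrary Banach space has a proper dense subspace with this property unless it is weakly compactly generated and of density less than the continuum, in which case it has none. The same conditions decide whether a first-order test for weak sharp minima of convex composite functions is valid in such a subspace for all closed convex solution sets with dense affine hull. Our main tool also shows that a closed bounded convex subset of a Banach space is weakly compact as soon as countably many weakly compact sets cover its support points.

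**Keywords.** Bishop–Phelps theorem; Convex composite function; Support point; Weak sharp minimum; Weakly compactly generated space.

## 1. INTRODUCTION

Let $C$ be a closed convex subset of a real normed space $X$, and let $h$ be a function that is finite and constant on $C$. Following Burke and Ferris [1], one speaks of weak sharp minima near $x\in C$ if there are $a,s>0$ with

$$h(v)\ge h(x)+a\,\mathbf d(v,C)\quad\text{for all }v\in B(x,s).$$

For a continuous convex function on a Banach space, this growth can be tested on $C$ alone, by the inclusion

$$aB_{X^*}\cap N(C,y)\subseteq\partial h(y)\quad\text{for }y\in C\text{ near }x\tag{1.1}$$

(see [2]). Hamann [3] carried the test over to convex composite functions on normed spaces, with a constraint set $A$. In place of completeness he assumes, up to an arbitrarily small additive error, that for some $c>0$

$$\forall v\in A\setminus C\ \ \exists z\in C,\ l\in N(C,z)\cap B_{X^*}:\quad l(v-z)\ge c\|v-z\|.\tag{1.2}$$

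This always holds in Banach spaces [4], but it can fail completely in other spaces. Let $X$ consist of the finitely supported sequences in $\ell_2$, and consider a sublevel set of a function of Wachsmuth [5],

$$C:=\Big\{x\in X\ \Big|\ \sum_n n^2(x_n-n^{-2})^2\le1\Big\}.$$

It is dense in the corresponding ellipsoid of $\ell_2$. A nonzero $l\in\ell_2$ attains its maximum on this ellipsoid only at a point $(n^{-2}(1+l_n/\lambda))_n$ with $\lambda>0$, which is not in $X$. Thus all normal cones of $C$ are trivial, and $h=\mathbf d(\cdot,C)^2$ passes the test (1.1) although it has no linear growth at the boundary of $C$. We ask in which incomplete spaces this can happen.

**Definition.** Let $C\subseteq X$ be nonempty, closed and convex. A point $x\in C$ is a *support point* if $N(C,x)\ne\{0\}$. The set $C$ is *supportless* if $C\neq X$ and it has no support point, and *total* if it lies in no closed affine hyperplane. The space $X$ has the *Bishop–Phelps property* if the support points of every such $C$ are dense in the boundary of $C$. It has the *normal projection property* if, for every total $C$ and every bounded $A\subseteq X$, condition (1.2) holds with some $c>0$.

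The normal projection property implies the Bishop–Phelps property. Indeed, all points of a nontotal set are support points. If $C$ is total and $v\notin C$ tends to a boundary point $x$, then (1.2) gives $c\|v-z\|\le l(v-x)\le\|v-x\|$, so the support points $z$ tend to $x$.

Bishop and Phelps [6] proved that Banach spaces have the property named after them. Supportless sets in incomplete spaces go back to Klee [7], and Borwein and Tingley [8] gave general constructions. Answering questions of these authors, Fonf [9] proved that every *separable* incomplete normed space contains a bounded supportless set. We study what takes the place of separability, and obtain the following for a Banach space $Z$.

- If $Z$ has density at most the continuum $\mathfrak c$, then every dense hyperplane contains a bounded supportless set exactly when $Z$ is weakly compactly generated (WCG). Otherwise some dense hyperplane has the normal projection property (Theorem 3.4).
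- Under Martin's axiom (MA), every proper dense subspace contains a bounded supportless set exactly when $Z$ is WCG and of density less than $\mathfrak c$. Otherwise some proper dense subspace has the normal projection property (Theorem 3.5). Under the continuum hypothesis (CH), Fonf's theorem thus characterizes the separable Banach spaces.

Section 2 shows that support points cannot be confined to small sets. Section 3 proves the two characterizations, and Section 4 applies them to the test of [3].

All spaces are real, and $Z,W$ are Banach spaces. We write $B_X$ for the closed unit ball, $B(x,r)$ for an open ball, $\mathbf d$ for the distance, $N(C,x)$ for the normal cone, and $\sigma_M(l):=\sup_M l$. The dual of a dense subspace of $Z$ is identified with $Z^*$, and $\operatorname{dens}Z$ is the density character.

A Banach space is WCG if it is the closed linear span of a weakly compact set. By Amir and Lindenstrauss [10], such a space has a linearly dense subset $\Gamma$ with $(l(b))_{b\in\Gamma}\in c_0(\Gamma)$ for all $l\in Z^*$, and each separable subspace lies in a separable complemented one.

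An *analytic* set is a continuous image of a nonempty Polish space. If $\operatorname{dens}W\le\mathfrak c$, then $W$ has at most $\mathfrak c$ points and at most $\mathfrak c$ analytic subsets. The cardinal $\mathfrak b\ge\omega_1$ is the least size of a family of functions $\mathbb N\to\mathbb N$ that no single function eventually dominates. MA follows from CH and is consistent with its negation. It implies that $\mathfrak c$ is regular, that $\mathfrak b=2^{<\mathfrak c}=\mathfrak c$, and that no nonempty Polish space is a union of fewer than $\mathfrak c$ nowhere dense sets (see [11]).

## 2. SUPPORT POINTS OUTSIDE SMALL SETS

In this section, $D\subseteq Z$ is nonempty, closed and convex. For $\|u\|=1$ and $c>0$, put

$$S(D,u,c):=\{x\in D\mid l(u)\ge c\text{ for some }l\in N(D,x)\cap B_{Z^*}\}.$$

This set consists of support points, and it is closed by weak* compactness of $B_{Z^*}$. We first recall a special case of [4, Proposition 1.3].

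**Lemma 2.1.** *For $v\in Z\setminus D$ there is $x_0\in D$ such that $\|v-x_0\|\le2\mathbf d(v,D)$ and $x_0\in S(D,u,\frac12)$, where $u:=(v-x_0)/\|v-x_0\|$.*

*Proof.* By Ekeland's principle [12], some $x_0$ minimizes $\|v-\cdot\|+\frac13\|\cdot-x_0\|$ on $D$. The sum rule gives $h+b\in N(D,x_0)$ with $\|h\|=h(u)=1$ and $\|b\|\le\frac13$. Then $l:=\frac34(h+b)$ satisfies $\|l\|\le1$ and $l(u)\ge\frac12$. Finally, $\frac12\|v-x_0\|\le l(v-w)\le\|v-w\|$ for all $w\in D$. $\square$

**Definition.** Let $G\subseteq Z^*$ be a convex cone containing $0$. A closed set $A\subseteq Z$ is *$G$-small* if, for all $x\in A$ and $\eta>0$, there is $g\in Z^*$ with

$$\|g\|=1,\qquad \mathbf d(g,G)<\eta,\qquad \sigma_{A-x}(g)<\eta .$$

The next result moves a support point off a small set by tilting its normal in a direction close to $G$. Condition (2.1) keeps the normals bounded and away from zero, however often they are tilted.

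**Proposition 2.1.** *Let $x_0\in S(D,u,\frac12)$, $0<\theta\le R$ and $\emptyset\ne M\subseteq D\cap(x_0+RB_Z)$. Let $G\subseteq Z^*$ be a convex cone containing $0$ such that*

$$k(u)=0\quad\text{and}\quad\sigma_{M-x_0}(k)\ge\theta\|k\|\quad\text{for all }k\in G.\tag{2.1}$$

*Then, for $0<\varepsilon\le\theta/4$, there is a nonempty closed set*

$$P\subseteq S\big(D,u,\tfrac{\theta}{16R}\big)\cap(x_0+\varepsilon B_Z)$$

*such that $P\cap A$ is nowhere dense in $P$ for every $G$-small set $A$.*

*Proof.* Fix $l_0\in N(D,x_0)\cap B_{Z^*}$ with $l_0(u)\ge\frac12$. Let $E$ be the set of all $x\in D\cap B(x_0,\varepsilon)$ for which there are

$$l\in N(D,x),\quad k\in G\quad\text{with}\quad\|l-l_0-k\|<\tfrac14.\tag{2.2}$$

Then $x_0\in E$. We take for $P$ the closure of $E$.

Let $x,l,k$ be as in (2.2). For $y\in M$, we have $k(y-x)\le\|k-l\|\,\|y-x\|\le\frac{25}{16}R$. Hence (2.1) gives

$$\theta\|k\|\le\tfrac{25}{16}R+\tfrac\theta4\|k\|.$$

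It follows that $\|l\|\le\frac54+\frac{25R}{12\theta}\le\frac{4R}\theta$. Since $l(u)\ge\frac14$, we obtain $x\in S(D,u,\frac{\theta}{16R})$. This proves the inclusion for $P$.

Now let $A$ be $G$-small. It suffices to approximate each $x\in E\cap A$ by points of $E\setminus A$. Take $l,k$ as in (2.2), and $\delta>0$ with $\|l-l_0-k\|+\delta<\frac14$. For small $\eta>0$, choose $g$ as in the definition and $\tilde g\in G$ with $\|g-\tilde g\|<\eta$. Then

$$\sigma_{M-x}(g)\ge\theta(1-\eta)-R\eta-\tfrac\theta4>\tfrac\theta2,$$

so some $y\in M$ satisfies $g(y-x)>\theta/2$. The closed set

$$D_\eta:=\{z\in D\mid g(z-x)\ge\eta\}$$

misses $A$. It contains $z_0:=x+\frac{2\eta}\theta(y-x)$, and $g(z_0-x)>\eta$.

The function $\psi(z):=l(x-z)$ is nonnegative on $D$. Ekeland's principle yields $x'\in D_\eta$ that minimizes $\psi+\delta\|\cdot-x'\|$ on $D_\eta$ and satisfies $\delta\|x'-z_0\|\le\psi(z_0)$. Consequently,

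$$\|x'-x\|\le\Big(1+\frac{\|l\|}\delta\Big)\frac{4R\eta}\theta.\tag{2.3}$$

Since $z_0\in D$ is interior to the half-space defining $D_\eta$, the sum rule gives

$$l':=l+tg+b\in N(D,x')\quad\text{for some }t\ge0,\ \|b\|\le\delta .$$

For small $\eta$, (2.3) implies $g(y-x')\ge\theta/4$ and $\|y-x'\|\le2R$. From $l'(y-x')\le0$ we then get $t\le8R(\|l\|+\delta)/\theta$, a bound independent of $\eta$. Therefore

$$\|l'-l_0-(k+t\tilde g)\|\le\|l-l_0-k\|+\delta+t\eta<\tfrac14$$

for small $\eta$. Together with (2.3), this shows that $x'\in E\setminus A$ for small $\eta$, and that $x'\to x$ as $\eta\to0$. $\square$

We need two kinds of small sets: the weakly compact sets and the following ones.

**Definition.** A nonempty set $K\subseteq W$ is *thin* if there is a weak* null sequence of norm-one functionals $h_j\in W^*$ with $\limsup_j\sigma_K(h_j)\le0$.

Thin sets are nowhere dense and have thin closures. If $K$ is thin, $J\neq\emptyset$ is norm compact and $m>0$, then $J+[0,m]K$ and $J-[0,m]K$ are thin.

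Let $T:Z\to W$ be a bounded linear operator and $\mathcal K$ a family of closed subsets of $W$. We say that $P\subseteq Z$ *escapes $\mathcal K$ under $T$* if $P$ is nonempty, closed and separable, and $P\cap T^{-1}(K)$ is nowhere dense in $P$ for all $K\in\mathcal K$.

**Theorem 2.1.** *Let $M\subseteq D$ be bounded and $T:Z\to W$ bounded and linear. Assume one of the following:*

(a) *$T(M)$ is not relatively weakly compact, and $\mathcal K$ consists of the weakly compact subsets of $W$;*

(b) *$W$ is separable and infinite-dimensional, $\operatorname{cl}T(M)$ has an interior point, and $\mathcal K$ consists of the closed thin subsets of $W$.*

*Then there is $\theta>0$ with the following property. Whenever $x_0\in S(D,u,\frac12)$, $M\subseteq x_0+RB_Z$ and $\varepsilon>0$, some subset of $S(D,u,\frac\theta{16R})\cap(x_0+\varepsilon B_Z)$ escapes $\mathcal K$ under $T$.*

*Proof.* We may assume that $\|T\|\le1$. We may also assume that $M$ is countable, using the Eberlein–Šmulian theorem in case (a).

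In case (a), choose $w^{**}\in W^{**}\setminus W$ in the weak* closure of $T(M)$, and $0<\theta<\mathbf d(w^{**},W)$. In case (b), choose $w$ and $\theta>0$ with $w+\theta B_W\subseteq\operatorname{cl}T(M)$. Now let $x_0,u,R,\varepsilon$ be given. In both cases $\theta\le R$, and we may assume $\varepsilon\le\theta/4$.

We first make a standard separable reduction. By repeatedly adjoining almost nearest points, we find a closed separable subspace $Z_0\supseteq M\cup\{x_0,u\}$ such that $\mathbf d(y,D)=\mathbf d(y,D\cap Z_0)$ for $y\in Z_0$. If $l\in B_{Z_0^*}$ is normal to $D\cap Z_0$ at $x$, then $l\le\mathbf d(x+\cdot\,,D)$ on $Z_0$. By the Hahn–Banach theorem, $l$ extends to $Z$ under the same convex majorant, and the extension lies in $N(D,x)\cap B_{Z^*}$. Hence the sets $S(D\cap Z_0,u,c)$, formed in $Z_0$, equal $S(D,u,c)\cap Z_0$. We may thus assume that $Z$ is separable.

By Proposition 2.1, it remains to find a cone $G$ satisfying (2.1) such that $A:=T^{-1}(K)$ is $G$-small for each nonempty $K\in\mathcal K$.

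*Case* (a). Put $\xi:=w^{**}-Tx_0$ and

$$G:=\{h\circ T\mid h\in W^*,\ h(Tu)=0,\ \xi(h)\ge\theta\|h\|\}.$$

This convex cone satisfies (2.1), because $\sigma_{M-x_0}(h\circ T)\ge\xi(h)$. By Krein's theorem, the closed absolutely convex hull $K_1$ of $K$ is weakly compact. Hence $\theta B_{W^{**}}+nK_1+\mathbb R\,Tu$ is convex and weak* closed, and it does not contain $\xi$. Separation gives $h_n\in W^*$ with

$$\|h_n\|=1,\qquad h_n(Tu)=0,\qquad\xi(h_n)>\theta+n\sigma_{K_1}(h_n).$$

Then $g_n:=h_n\circ T\in G$ and $R\|g_n\|\ge\sigma_{M-x_0}(g_n)\ge\theta$. For $x\in A$, we have $\sigma_{A-x}(g_n)\le2\sigma_{K_1}(h_n)\le2R/n$. Normalizing $g_n$, we see that $A$ is $G$-small.

*Case* (b). Put $F:=\operatorname{span}\{Tu,\,w-Tx_0\}$ and $G:=\{h\circ T\mid h\in F^\perp\}$. The choice of $w$ and $\theta$ gives (2.1). Let $(h_j)$ witness that $K$ is thin, and put $g_j:=h_j\circ T$. The oscillation of $g_j$ on $M$ is at least $2\theta$, so $\|g_j\|\ge\theta/R$. Moreover, $\mathbf d(g_j,G)\le\|h_j|_F\|\to0$, and for $x\in A$

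$$\limsup_j\sigma_{A-x}(g_j)\le\limsup_j\big(\sigma_K(h_j)-h_j(Tx)\big)\le0 .$$

Again $A$ is $G$-small. $\square$

**Corollary 2.1.** *A closed bounded convex subset of a Banach space is weakly compact if and only if its support points can be covered by countably many weakly compact sets.*

*Proof.* Necessity is clear. If $D$ is not weakly compact, apply Lemma 2.1 and Theorem 2.1(a) with $M=D$ and the identity operator. By Baire's theorem, the resulting set of support points has no such covering. $\square$

**Remark 2.1.** Corollary 2.1 is a counterpart, for support points, of James's theorem on support functionals [13]. The use of a point of $W^{**}\setminus W$ in case (a) is borrowed from the classical proofs of that theorem. For other results on the size of the set of support points, see De Bernardi and Veselý [14].

## 3. CONDITIONS FOR THE BISHOP–PHELPS PROPERTY

Theorem 2.1 reduces (1.2) to the task of meeting certain Polish sets.

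**Lemma 3.1.** *Let $X$ be a dense subspace of $Z$, let $C\subseteq X$ be closed and convex, and let $D$ be its closure in $Z$. Suppose that a bounded set $M\subseteq D$, an operator $T$ and a family $\mathcal K$ satisfy* (a) *or* (b) *of Theorem 2.1. If $X$ meets every set that escapes $\mathcal K$ under $T$, then, for each bounded $A\subseteq X$, condition (1.2) holds with some $c>0$.*

*Proof.* Let $v\in A\setminus C$. Then $v\notin D$, and Lemma 2.1 provides $x_0$ and $u$. These points $x_0$ stay in a bounded set, so one number $R\ge\theta$ satisfies $M\subseteq x_0+RB_Z$ for all $v$. Put $c_0:=\theta/(16R)$ and $\varepsilon:=\frac{c_0}2\|v-x_0\|$.

By Theorem 2.1 and the assumption, there are $z\in D\cap X=C$ and $l\in N(D,z)\cap B_{Z^*}$ with $\|z-x_0\|\le\varepsilon$ and $l(u)\ge c_0$. Hence

$$l(v-z)\ge c_0\|v-x_0\|-\varepsilon=\tfrac{c_0}2\|v-x_0\|\ge\tfrac{c_0}4\|v-z\|.\qquad\square$$

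The following two recursions are linear versions of the classical constructions of Bernstein sets and Luzin sets.

**Theorem 3.1.** *Suppose that $Z$ has a quotient $W$ that is not WCG and satisfies $\operatorname{dens}W\le\mathfrak c$. Then $Z$ has a dense hyperplane with the normal projection property.*

*Proof.* Let $Q:Z\to W$ be the quotient map. List as $(S_\alpha)_{\alpha<\mathfrak c}$ the analytic subsets of $W$ that contain $\mathfrak c$ linearly independent vectors. Fix $e\in W\setminus\{0\}$ and choose recursively

$$w_\alpha\in S_\alpha\setminus\operatorname{span}\big(\{e\}\cup\{w_\beta\mid\beta<\alpha\}\big).$$

There is a hyperplane $H$ of $W$ that contains all $w_\alpha$ but not $e$. Every open ball contains some $S_\alpha$, namely its intersection with a separable infinite-dimensional closed subspace containing its center. Thus $H$ is dense. Since $Q$ is open, $X:=Q^{-1}(H)$ is a dense hyperplane of $Z$.

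Let $C\subseteq X$ be total, closed and convex. Pick $x\in C$ and put $M:=C\cap(x+B_Z)$. Then $M$ is total too, so $Q(M)$ is linearly dense in $W$. As $W$ is not WCG, $Q(M)$ is not relatively weakly compact. By Lemma 3.1, it suffices to show that $X$ meets every set $P$ that escapes the weakly compact sets under $Q$.

If $F\subseteq W$ is a finite-dimensional subspace, then $P\cap Q^{-1}(F)$ is closed and meager in $P$, hence nowhere dense. In particular, $P$ has no isolated points. Moreover, the closed sets

$$\Delta_n:=\{(x_1,\dots,x_n)\in P^n\mid Qx_1,\dots,Qx_n\text{ are linearly dependent}\}$$

are nowhere dense in $P^n$, as one sees by choosing the coordinates successively in given open sets. By Mycielski's theorem [15, Theorem 19.1], there is a Cantor set in $P$ whose $n$-tuples of distinct points avoid $\Delta_n$ for all $n$. Hence $Q(P)=S_\alpha$ for some $\alpha$, and $P$ meets $X$. $\square$

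Once we allow subspaces of infinite codimension, large WCG spaces can be treated as well. We use a theorem of Juhász [16]: *if $\kappa$ is regular and uncountable, every compact Hausdorff space of weight at least $\kappa$ has a closed subspace whose weight $\lambda$ satisfies $\kappa\le\lambda\le2^{<\kappa}$.*

**Theorem 3.2.** *Assume MA. If $Z$ is not WCG or $\operatorname{dens}Z\ge\mathfrak c$, then $Z$ has a proper dense subspace with the normal projection property.*

*Proof.* By Theorem 3.1, we may assume $\operatorname{dens}Z\ge\mathfrak c$. The weak* compact ball $B_{Z^*}$ has weight $\operatorname{dens}Z$, so it has a closed subset $L$ of weight exactly $\mathfrak c$. Let $W$ be the quotient of $Z$ by the kernel of the evaluation operator $Z\to C(L)$. Since $C(L)$ has cardinality $\mathfrak c$, we have $\operatorname{dens}W\le\mathfrak c$. Every dense subset of $W$ separates the points of $L$, so $\operatorname{dens}W=\mathfrak c$.

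By Theorem 3.1 again, we may assume that $W$ is WCG. Let $\pi$ be a bounded projection of $W$ onto a separable infinite-dimensional subspace $W_0$. Let $Q:Z\to W$ be the quotient map, and put $T:=\pi\circ Q:Z\to W_0$.

List the closed thin subsets of $W_0$ as $(K_\alpha)_{\alpha<\mathfrak c}$. List as $(S_\alpha)_{\alpha<\mathfrak c}$ the analytic sets $S\subseteq W$ for which $\pi(S)$ cannot be covered by fewer than $\mathfrak c$ thin subsets of $W_0$. By MA, each set $w+rB_{W_0}$ with $w\in W$ and $r>0$ occurs in this list. Choose recursively $w_\alpha\in S_\alpha$ such that

$$\pi w_\alpha\notin\operatorname{span}\{\pi w_\gamma\mid\gamma<\alpha\}+\mathbb RK_\beta\quad\text{for all }\beta\le\alpha .\tag{3.1}$$

This is possible because the excluded sets are covered by fewer than $\mathfrak c$ thin sets $J\pm[0,m]K_\beta$, where $m\in\mathbb N$ and $J$ is the closed ball of radius $m$ in the span of finitely many $\pi w_\gamma$.

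The subspace $V:=\operatorname{span}\{w_\alpha\mid\alpha<\mathfrak c\}$ is dense in $W$. Applying (3.1) to the largest index in a linear combination, we obtain

$$V\cap\pi^{-1}(K_\beta)\subseteq\operatorname{span}\{w_\gamma\mid\gamma<\beta\}.\tag{3.2}$$

The set $\{0\}$ is thin, and $\ker\pi$ has dimension $\mathfrak c$. Hence (3.2) shows that $V\ne W$. Thus $X:=Q^{-1}(V)$ is a proper dense subspace of $Z$.

Let $C\subseteq X$ be total, closed and convex, and define the bounded total convex set $M\subseteq C$ as in the previous proof. Then $Q(M)\subseteq V$ is linearly dense in $W$. Since $\operatorname{dens}W=\mathfrak c$, (3.2) implies that $T(M)$ is not thin.

We claim that $\operatorname{cl}T(M)$ has an interior point in $W_0$. Let $(a_n)$ be dense in $T(M)$, and put $a:=\sum_{n\ge1}2^{-n}a_n\in\operatorname{cl}T(M)$. If $a$ is not an interior point, separation gives norm-one functionals $h_j\in W_0^*$ with

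$$\sum_{n\geq 1}2^{-n}\big(\sigma_{T(M)}(h_j)-h_j(a_n)\big)=\sigma_{T(M)}(h_j)-h_j(a)\longrightarrow0 .$$

All summands are nonnegative, so $h_j(a_n-a_1)\to0$ for each $n$. The vectors $a_n-a_1$ are linearly dense in $W_0$. Hence $(h_j)$ is weak* null and $\sigma_{T(M)}(h_j)\to0$. So $T(M)$ is thin, a contradiction.

Thus condition (b) of Theorem 2.1 holds. If $P$ escapes the closed thin sets under $T$, then by MA the set $T(P)$ cannot be covered by fewer than $\mathfrak c$ thin sets. So $Q(P)=S_\alpha$ for some $\alpha$, and $P$ meets $X$. Lemma 3.1 completes the proof. $\square$

We turn to the opposite direction. The separable case of the next theorem is due to Fonf [9]. The idea is to build a convex set whose support points are finite convex combinations of prescribed vertices. Weights such as those in (3.4) are familiar from polyhedral approximation [17].

**Theorem 3.3.** *Let $X$ be a proper dense subspace of a WCG space $Z$. If $X$ is a hyperplane or $\operatorname{dens}Z<\mathfrak b$, then $X$ contains a bounded supportless set.*

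*Proof.* Let $\varphi\ne0$ be a linear functional on $Z$ that vanishes on $X$. It is unbounded, so there are $q_j\in Z$ with $\|q_j\|\le4^{-j}$ and $\varphi(q_j)=j$.

Take a symmetric linearly dense set $\Gamma\subseteq B_Z$ of cardinality at most $\operatorname{dens}Z$ such that $(l(b))_{b\in\Gamma}\in c_0(\Gamma)$ for all $l\in Z^*$. After shrinking its elements, we have $|\varphi|\le1$ on $\Gamma$. The symmetric sets

$$\Lambda_m:=\{2^{-m}(b_1+\dots+b_k)\mid0\le k\le4^m,\ b_i\in\Gamma\}$$

increase with $m$, their union $\Lambda$ is dense in $Z$, and $|\varphi|\le2^m$ on $\Lambda_m$. Given a function $m:\mathbb N\to\mathbb N$ with $m(n)\ge n$, put

$$U_n:=\Lambda_{m(n)}\cap2^{-n}B_Z,\qquad L:=\Big\{\sum_{n\ge1}2^{-n}v_n\ \Big|\ v_n\in U_n\Big\}.$$

Then $L$ is symmetric and contains $\frac14\Gamma$. Let $\Sigma$ be the rational linear span of $\Gamma\cup\{q_j\mid j\in\mathbb N\}$.

*Step 1. The function $m$ can be chosen so that*

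$$\Sigma\subseteq X+\operatorname{conv}L.\tag{3.3}$$

For $z\in Z$ and $j\in\mathbb N$, choose $x_j\in X$ with $\|z-x_j\|<4^{-j}$. Successive approximation gives

$$z-x_j=\sum_{n\ge j}2^{-n}v_{j,n}\quad\text{with}\quad v_{j,n}\in\Lambda\cap2^{-n}B_Z .$$

Choose $m_z(n)$ such that $v_{j,n}\in\Lambda_{m_z(n)}$ for all $j\le n$. If $m$ eventually dominates $m_z$, then $z-x_j\in L$ for large $j$, so $z\in X+L$.

If $\operatorname{dens}Z<\mathfrak b$, one function $m$ serves for all $z\in\Sigma$. If $X$ is a hyperplane, choose $m$ for the countably many points $q_j$. Then $\pm j\in\varphi(L)$ for all $j$, so $\varphi(\operatorname{conv}L)=\mathbb R$ and $X+\operatorname{conv}L=Z$.

*Step 2. Construction of the set.* Put $p_0:=0$. Choose recursively $p_n\in\{q_j\mid j\ge n\}$ such that $s_n:=p_n-2p_{n-1}$ satisfies $\varphi(s_n)>2^{m(n)}$. Then $s_n\to0$ and $\sum_{n\ge1}2^{-n}s_n=0$. Let $V$ be the set of all vectors

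$$\Big(1+\frac1{k+1}\Big)(s_n+v),\quad\text{where }v=2^{-m(n)}(b_1+\dots+b_k)\in U_n,\tag{3.4}$$

with $n\ge1$, $0\le k\le4^{m(n)}$ and $b_i\in\Gamma$. All such representations of $v$ are allowed. Then $V\subseteq\Sigma$ and $\varphi>0$ on $V$. The vectors (3.4) are bounded and tend to $0$ uniformly as $n\to\infty$.

Hence $D:=\operatorname{cl}\operatorname{conv}V$ is bounded and contains $0$. It therefore contains each $s_n+U_n$. Since $\sum2^{-n}v_n=\sum2^{-n}(s_n+v_n)$, it also contains $\operatorname{conv}L$. In particular, $\sigma_D(l)>0$ for every nonzero $l\in Z^*$.

*Step 3. No support point of $D$ lies in $X$.* Let $l\in Z^*\setminus\{0\}$ and $\sigma:=\sigma_D(l)>0$. Suppose that $l$ tends to $\sigma$ along a sequence of distinct points of $V$. The indices $n$ of these points are bounded. After passing to a subsequence, $n$ and $k$ are constant, and for each $i$ the vectors $b_i$ are either constant or pairwise distinct. The second alternative occurs for at least one $i$, and these $b_i$ tend weakly to $0$.

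Thus the vectors $v$ converge weakly to some $v'\in U_n$ that has a representation with $k'<k$ summands, and $(1+\frac1{k+1})\,l(s_n+v')=\sigma$. But then $l$ exceeds $\sigma$ at the point $(1+\frac1{k'+1})(s_n+v')\in V$, which is impossible.

Consequently, for some $\tau<\sigma$ the set $V_0:=\{y\in V\mid l(y)>\tau\}$ is finite. Each point of $D$ is a convex combination of a point of $\operatorname{conv}V_0$ and a point of $\operatorname{cl}\operatorname{conv}(V\setminus V_0)$. So every maximizer of $l$ on $D$ lies in $\operatorname{conv}V_0$, where $\varphi$ is positive. It is therefore not in $X$.

*Step 4. The set $C:=D\cap X$ is supportless.* Let $y\in V$ and $i\in\mathbb N$. By (3.3) and symmetry, $iy+w_i\in X$ for some $w_i\in\operatorname{conv}L\subseteq D$. The points $(iy+w_i)/(i+1)$ belong to $C$ and converge to $y$. Hence $C$ is dense in $D$. A support point of $C$ would be a support point of $D$ lying in $X$, contrary to Step 3. $\square$

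We can now state the main results.

**Theorem 3.4.** *For a Banach space $Z$ with $\operatorname{dens}Z\le\mathfrak c$, the following are equivalent:*

(i) *$Z$ is WCG;*

(ii) *every dense hyperplane of $Z$ contains a bounded supportless set;*

(iii) *no dense hyperplane of $Z$ has the Bishop–Phelps property;*

(iv) *no dense hyperplane of $Z$ has the normal projection property.*

**Theorem 3.5.** *Assume MA. For a Banach space $Z$, the following are equivalent:*

(i) *$Z$ is WCG and $\operatorname{dens}Z<\mathfrak c$;*

(ii) *every proper dense subspace of $Z$ contains a bounded supportless set;*

(iii) *no proper dense subspace of $Z$ has the Bishop–Phelps property;*

(iv) *no proper dense subspace of $Z$ has the normal projection property.*

*Under CH, these conditions hold if and only if $Z$ is separable.*

*Proof of Theorems 3.4 and 3.5.* Theorem 3.3 gives (i)$\Rightarrow$(ii), since $\mathfrak b=\mathfrak c$ under MA. A supportless set has nonempty boundary, so (ii)$\Rightarrow$(iii). The implication (iii)$\Rightarrow$(iv) was shown in the introduction. Theorems 3.1 and 3.2, respectively, give (iv)$\Rightarrow$(i). For the last assertion, recall that separable Banach spaces are WCG. $\square$

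**Remark 3.1.** By Theorem 3.4, and with no additional axiom, $\ell_\infty$, $L_\infty[0,1]$ and $\ell_1(\omega_1)$ have dense hyperplanes with the Bishop–Phelps property. Theorem 3.5, in contrast, cannot be settled in the same way for a given space. The Hilbert space $\ell_2(\omega_1)$ has a proper dense subspace with the Bishop–Phelps property under CH, and has none if $\mathfrak b>\omega_1$. Its behaviour is therefore independent of ZFC.

## 4. AN APPLICATION TO WEAK SHARP MINIMA

Let $X,Y$ be normed spaces, $C\subseteq X$ closed and convex, and $x\in C\subseteq A\subseteq X$. Let $g:Y\to\mathbb R\cup\{+\infty\}$ be convex and $f:X\to Y$, with $g\circ f$ finite and constant on $C$. We call $f$ uniformly differentiable on a set if it is Gâteaux differentiable there and $\|f(p)-f(q)-f'(q)(p-q)\|/\|p-q\|\to0$ as $\|p-q\|\to0$, uniformly for distinct $p,q$ in the set.

The *first-order test* of [3] asks for $a,b,r>0$ such that $f$ is uniformly differentiable on $B(x,r)$ and, for all $y\in C\cap B(x,r)$, the set $bB_{Y^*}\cap\partial g(f(y))$ is nonempty and

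$$\sigma_{bB_{Y^*}\cap\partial g(f(y))}\big(f'(y)(w-y)\big)\ge\sigma_{aB_{X^*}\cap N(C,y)}(w-y)\quad\text{for all }w\in A.$$

**Definition.** The set $C$ is *testable* if, for all choices of $Y,f,g,A,x$ as above, the first-order test implies that there are $a',s>0$ with

$$g(f(v))\ge g(f(x))+a'\mathbf d(v,C)\quad\text{for all }v\in A\cap B(x,s).\tag{4.1}$$

By [3, Theorem 2.2], the test and (1.2) together imply (4.1) with $a'=ac/2$. Applying this to $C\cup(A\cap B(x,1))$ in place of $A$, we see that $C$ is testable if (1.2) holds for every bounded set, with $c$ depending on that set.

**Theorem 4.1.** *Let $X$ be a normed space and $Z$ a Banach space.*

(i) *All closed convex subsets of $X$ are testable if and only if $X$ is complete.*

(ii) *Let $\operatorname{dens}Z\le\mathfrak c$. Then $Z$ has a dense hyperplane whose total closed convex subsets are all testable if and only if $Z$ is not WCG.*

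(iii) *Assume MA. Then $Z$ has a proper dense subspace whose total closed convex subsets are all testable if and only if $Z$ is not WCG or $\operatorname{dens}Z\ge\mathfrak c$.*

*Proof.* The three "if" parts follow from Lemma 2.1, Theorem 3.1 and Theorem 3.2, respectively.

For the converses, let $X_0$ be a closed subspace of a normed space $X$, and let $C$ be supportless in $X_0$. Then $N(C,y)=X_0^\perp$ for all $y\in C$. Take $Y=A=X$, let $f$ be the identity, and put

$$g:=\mathbf d(\cdot,X_0)+\mathbf d(\cdot,C)^2 .$$

This continuous convex function vanishes on $C$ and satisfies $B_{X^*}\cap X_0^\perp\subseteq\partial g(y)$ for $y\in C$. So the test holds with $a=b=1$. On $X_0$ we have $g=\mathbf d(\cdot,C)^2$, so (4.1) fails whenever $x$ is a boundary point of $C$ relative to $X_0$. Thus $C$ is not testable.

In (i), if $X$ is incomplete, let $X_0$ be the closed linear span of a nonconvergent Cauchy sequence. It is separable and incomplete, so it contains a supportless set by Theorem 3.3. In (ii) and (iii), let $X_0=X$ be the dense subspace in question. If the stated condition on $Z$ fails, then $X$ contains a supportless set by Theorem 3.4 or 3.5, and such a set is total. $\square$

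**Remark 4.1.** Part (i) shows that totality cannot simply be omitted in (ii) and (iii). It can be weakened, however. For $W=Z$, the proof of Theorem 3.1 applies to every closed convex set with a bounded subset that is not relatively weakly compact in $Z$. Weakly compact subsets of $\ell_\infty$ are separable. Hence $\ell_\infty$ has a dense hyperplane in which every nonseparable closed convex set is testable.

## 5. CONCLUSIONS

The Bishop–Phelps theorem on support points, and the first-order test for weak sharp minima on total solution sets, can both hold without completeness. For dense hyperplanes of Banach spaces of density at most $\mathfrak c$, the exact obstruction is weakly compact generation. For arbitrary proper dense subspaces it is, under MA, weakly compact generation together with density below $\mathfrak c$.

Two questions remain open. We do not know whether Theorem 3.4 holds for all densities; the missing case is a space that is not WCG although all its quotients of density at most $\mathfrak c$ are. Nor do we know what replaces the threshold $\mathfrak c$ of Theorem 3.5 in the absence of MA. Theorem 3.3 shows that it cannot be smaller than $\mathfrak b$.
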